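# SUBLINEAR SPARSE RECOVERY AFTER PREPROCESSING, FOR ANY RIP-1 MATRIX OF HIGH ENOUGH ORDER AND DISTORTION BELOW 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price showed that any matrix with the RIP-1 of order $O(k)$ and distortion $10/9$ allows robust recovery of $k$-sparse signals in time nearly linear in the dimension $n$. Sublinear decoders with this guarantee have relied on specially designed matrices. We show that the RIP-1 itself is enough, if the matrix may be preprocessed. For any fixed distortion below 2 and any order $K\ge ck$, where $c$ is a constant, we build a randomized index with which the decoder examines only $\widetilde O(dk(n/k)^{\rho})$ columns per halving of the error. Here $d$ is the column sparsity and $\rho=\log(ck)/\log K$. With high probability, one index serves all signals and all noise vectors. When $k\to\infty$, $k=n^{o(1)}$ and $K$ is polynomial in $k$, we prove a lower bound with the same exponent for a restricted class of decoders, the data-independent filter schemes of polynomial size.

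***Index Terms*—** Sparse recovery, RIP-1, sublinear algorithms

## 1. INTRODUCTION

In sparse recovery we observe $b=Ax+\mu$, where $A\in\mathbb R^{m\times n}$ is known, $x$ is $k$-sparse and $\mu$ is arbitrary. We want an estimate within $O(\|\mu\|)$ of $x$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $A_i$ is the $i$th column of $A$. The standard hypothesis for this norm is due to Berinde et al. [2].

**Definition 1.1.** *The matrix $A$ has the $(K,D)$ RIP-1, with order $K$ and distortion $D$, if every $K$-sparse $g\in\mathbb R^n$ satisfies*
$$\|g\|/D\le\|Ag\|\le\|g\|.$$

Price [1] proved that Sequential Sparse Matching Pursuit (SSMP) [3] achieves error $O(\|\mu\|)$ under the $(ck,10/9)$ RIP-1, for a large constant $c$. With $d$ nonzeros per column, each halving of the error takes time $O(nd(d+\log n))$.

The input has only $m$ entries and the output only $k$, so the factor $n$ is the cost of searching for useful columns. One matrix is normally used for many signals, and it is natural to index it in advance. We show that this replaces $n$ by $k(n/k)^\rho$ in the running time, without adding or changing any measurement. We also allow any distortion below 2.

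**Theorem 1.2.** *Fix $1\le D<2$. There is a constant $c$, of order $(2-D)^{-6}$, with the following property. Let $A\in\mathbb R^{m\times n}$ have at most $d$ nonzeros per column and satisfy the $(K,D)$ RIP-1, where $ck\le K\le n$. Put*
$$\rho=\frac{\log(ck)}{\log K}.$$
*Given $A$, $k$ and $K$, a randomized algorithm builds an index in expected time $\widetilde O(m+d^2n^{1+\log c/\log K})$. With probability at least $1-1/n$, the following holds simultaneously for all $k$-sparse $x$, all $\mu\in\mathbb R^m$ and all $T\ge1$. On input $b=Ax+\mu$, Algorithm 2.1 returns a $k$-sparse $\widehat x$ with*
$$\|\widehat x-x\|\le 2^{1-T}\|x\|+O(\|\mu\|)\tag{1}$$
*in time*
$$O\Big(T\cdot\big(m+k(n/k)^{\rho}\,d(d+\log n)\big)\Big).$$
*Without any index, the algorithm achieves (1) deterministically in time $O(T(m+nd))$.*

Hidden constants depend only on $D$, and $\widetilde O$ also hides powers of $\log n$. Arithmetic, comparison and rounding have unit cost. Taking $T=O(\log(2+\|x\|/\|\mu\|))$ gives the guarantee of [1]. Since every column has norm at most 1, the tail of a nonsparse signal can be counted as noise.

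The preprocessing exponent is $1+o(1)$ whenever $K\to\infty$. The factor $k(n/k)^\rho$ never exceeds $n$, and it falls as the order grows:

- For $K=2ck$, the regime of [1], it equals $n/(n/k)^{1/\log_2K}$. The saving is a power of $n$ for constant $k$. It exceeds every power of $\log n$ as long as $\log k=o(\log n/\log\log n)$, but is only a constant when $k=n^{\Omega(1)}$.
- For $K=(ck)^2$, it equals $\sqrt{nk}$.
- For $K=n^{\Omega(1)}$, it is polynomial in $k$.

Section 5 gives evidence that $\rho$ is the right exponent. Suppose that $K=k^{a+o(1)}$ for a fixed $a\ge1$, with $k\to\infty$ and $k=n^{o(1)}$. On a random sparse RIP-1 matrix, our decoder takes time $n^{1/a+o(1)}$ per iteration. On the same matrix, every polynomial-size scheme that sorts columns into lists by data-independent rules has cost at least $n^{1/a-o(1)}$.

### 1.1. Related work.

For adjacency matrices of expanders, robust recovery is possible by L1 minimization [2] and by near-linear iterative methods [3, 4]. The closest work to ours is [1], which replaced expansion by the RIP-1. Our progress argument adapts its accounting of the useful and wasted mass of a column.

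Sublinear decoders with uniform guarantees appear in [2, 5, 6, 7]. They build bit tests, layered hashing or codes into the matrix. When the matrix can be chosen freely, [6, 7] give better trade-offs between rows and time than Theorem 1.2. Our subject is a matrix that is given. For a given matrix with the $\ell_2$ RIP, Jain, Tewari and Dhillon [8] accelerate a greedy method by locality-sensitive hashing, with exponent $1-\Omega(1/k)$.

Our index is a tree of sampled set elements, an idea we take from the Chosen Path algorithm of Christiani and Pagh [9]. Favoring rare elements is also familiar in set similarity search; see [10] for data from a product distribution. The worst-case exponent of Chosen Path depends on the ratio between the overlaps of wanted and unwanted sets with the query. Under the RIP-1 this ratio can be constant however large $K$ is, since all columns may share a constant fraction of their mass. Our main step is to remove the shared mass afresh at every node of the tree. That step uses a random-sign estimate of the kind found in Dor [11] and in Indyk and Razenshteyn [12].

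The lower bound uses the list-of-points model and the hypercontractive method of Andoni et al. [13]. Ahle and Knudsen [14] applied these to set containment.

## 2. INDEXED SSMP ALGORITHM

Set
$$\eta=\Big\lceil\frac{12D}{2-D}\Big\rceil^{-1},\qquad c=80\eta^{-6},\qquad s=10k/\eta .$$
Then $\eta\le1/12$ and
$$1/D\ge 1/2+6\eta.\tag{2}$$
Absolute values and inequalities of vectors are taken entrywise. The operator $H_k$ keeps the $k$ entries of largest magnitude.

Say that a vector $y\ge0$ *covers* column $i$ if
$$\sum_j\min(|A_{ji}|,y_j)\ge\frac12 .$$
The decoder, Algorithm 2.1, uses one subroutine. Given $y\ge0$ with $\|y\|\le s$, SEARCH$(y)$ must return a list containing every column that $y$ covers. Extra columns and duplicates are harmless. Without an index, SEARCH returns all $n$ columns.

> **procedure** INDEXEDSSMP$(A,b,k,T)$
> &emsp;$\widehat x\leftarrow0$
> &emsp;**repeat** $T$ times
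> &emsp;&emsp;$R\leftarrow\|b-A\widehat x\|$
> &emsp;&emsp;**if** $R=0$ **then return** $\widehat x$
> &emsp;&emsp;$\nu\leftarrow R/s$, $\;u\leftarrow\widehat x$
> &emsp;&emsp;**repeat** $10/\eta^2$ times &emsp;▷ One sweep
> &emsp;&emsp;&emsp;$\mathcal C\leftarrow$ SEARCH$(|b-Au|/\nu)$
> &emsp;&emsp;&emsp;**for** $i\in\mathcal C$ **do**
> &emsp;&emsp;&emsp;&emsp;$z\leftarrow\arg\min_{z\in\nu\mathbb Z}\ \|b-A(u+ze_i)\|+\eta|z|$
> &emsp;&emsp;&emsp;&emsp;$u\leftarrow u+ze_i$
> &emsp;&emsp;**if** $\|b-AH_k(u)\|>R/2$ **then return** $\widehat x$
> &emsp;&emsp;$\widehat x\leftarrow H_k(u)$
> &emsp;**return** $\widehat x$

**Algorithm 2.1:** Indexed SSMP.

SSMP finds the best column before every update. Algorithm 2.1 instead passes through a list and takes each update that pays for itself, so it needs only a constant number of searches per halving. Because $z=0$ is allowed, no update increases the residual norm. Every query therefore has norm at most $s$.

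Section 3 implements SEARCH. Section 4 shows that covered columns are enough to make progress.

## 3. PROOF OF FAST COLUMN SEARCH

We first turn columns into sets. Let $B=(d+\lceil3\ln n\rceil)/\eta$, and define
$$S_i=\{(j,a):a\in\mathbb Z,\ 1\le a\le B|A_{ji}|\}.$$
The elements of $\bigcup_iS_i$ are called *cells*. For a query $y$, let $Q$ be the set of cells $(j,a)$ with $a\le By_j$. Then $|S_i|\le B$ and $|Q|\le Bs$. Rounding loses at most one cell per nonzero entry, and $d\le\eta B$. Hence
$$y\text{ covers }i\quad\Longrightarrow\quad|S_i\cap Q|\ge(1/2-\eta)B.\tag{3}$$

**Lemma 3.1.** *For any set $U$ of columns, one can find subsets $S_i^U\subseteq S_i$, $i\in U$, in expected time $O(B|U|)$, such that $|S_i^U|\ge(1/2+4\eta)B$ for every $i$, and each cell lies in at most*
$$\lambda=\eta^{-2}\max(1,|U|/K)$$
*of these subsets.*

The reason is that mass shared by many columns cancels when the columns are added with random signs. The RIP-1 limits cancellation, so much of the mass must lie in cells that few columns use.

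*Proof.* Let $V\subseteq U$ be nonempty. Call a cell *rare in $V$* if it belongs to at most $\lambda$ of the sets $S_i$, $i\in V$. We claim that some $i\in V$ has at least $(1/2+4\eta)B$ rare cells.

In row $j$, the cells that are not rare form an initial segment. Write its length as $BW_j$. At most $B|V|/\lambda$ cells are not rare, so
$$\|W\|\le|V|/\lambda\le\eta^2N,\qquad\text{where }N=\min(|V|,K).$$
Choose any $N$ columns of $V$; the sums over $i$ below run over these. Write $A_{ji}=A'_{ji}+A''_{ji}$, where $A'_{ji}$ is $A_{ji}$ clipped to $[-W_j,W_j]$. For independent uniform signs $\xi_i$, Cauchy–Schwarz gives
$$\begin{aligned}\mathbb E\Big\|\sum_i\xi_iA'_i\Big\|&\le\sum_j\Big(\sum_i (A'_{ji})^2\Big)^{1/2}\\&\le\sum_j\Big(W_j\sum_i|A_{ji}|\Big)^{1/2}\le\sqrt{\|W\|N}\le\eta N.\end{aligned}$$
The RIP-1 gives $\|\sum_i\xi_iA_i\|\ge N/D$ for all signs. So some chosen column has $\|A''_i\|\ge1/D-\eta$. By (2), its number of rare cells is
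$$\sum_j\big(\lfloor B|A_{ji}|\rfloor-BW_j\big)_+\ge B\|A_i''\|-d\ge(1/2+4\eta)B,$$
which proves the claim.

Now peel the columns. Starting from $V=U$, repeatedly take a column $i$ as in the claim, let $S_i^U$ be its cells that are currently rare, and delete $i$ from $V$. When a cell is first taken, at most $\lambda$ remaining columns contain it. Only those columns can ever take it.

For the running time, maintain the number of remaining columns containing each cell, the number of rare cells of each column, and a queue of the columns ready for deletion. A cell becomes rare at most once, so each incidence between a cell and a column is handled $O(1)$ times. □

The lemma applies to every subset of the columns, so we can use it recursively. Sending column $i$ to a child for every cell of $S_i^U$ would cost a factor $B$ per level. We avoid this by sampling cells through a coloring.

**The index.** Give each cell an independent uniform color from a set of $8B/\eta$ colors. Order the cells of each $S_i$. A cell is a *repeat for $i$* if an earlier cell of $S_i$ has the same color. Put
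$$\gamma=\eta^2/8,\qquad\Lambda=\eta^2K,\qquad h=\Big\lceil\frac{\log(n/k)}{\log\Lambda}\Big\rceil.$$
Using this one coloring, build $2B\gamma^{-h}$ independent trees of depth $h$. Each root holds all the columns. A node of depth less than $h$ that holds a set $U$ is split as follows.

1. Compute the sets $S_i^U$, and then give the node a fresh uniform color.
2. If $S_i^U$ contains a cell of that color which is not a repeat for $i$, send $i$ to the child labelled by this cell. Otherwise drop $i$.

Each column goes to at most one child. The nonempty children of a node are stored in a static dictionary with constant lookup time and linear expected construction time [15].

**The search.** Form $Q$ and group its cells by color. A color is *crowded* if more than $s/\eta$ cells of $Q$ have it. Traverse each tree from the root. At a node of crowded color, go no further. At any other internal node, look up all cells of $Q$ with the node's color, and visit the children that exist. Return the columns held by the visited nodes of depth $h$.

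**Lemma 3.2.** *With probability at least $1-1/n$, for every $y\ge0$ with $\|y\|\le s$, the search returns every column covered by $y$.*

*Proof.* Given the colors of the earlier cells of $S_i$, the next cell is a repeat with probability at most $\eta/8$. The probability that column $i$ has at least $\eta B$ repeats is therefore at most
$$\binom B{\eta B}(\eta/8)^{\eta B}\le(e/8)^{\eta B}\le e^{-\eta B}\le n^{-3}.$$
Except with probability $n^{-2}$, every column has fewer than $\eta B$ repeats. Fix such a coloring.

Call $(i,G)$ a *target* if $G\subseteq S_i$ contains no repeat for $i$ and $|G|\ge(1/2-3\eta)B$. A tree *serves* the target if $i$ reaches depth $h$ along a path whose labels all lie in $G$.

Suppose that $i$ has reached an internal node holding $U$. By Lemma 3.1 and $|S_i|\le B$, we have $|G\cap S_i^U|\ge\eta B$. These cells have distinct colors, so the node draws one of their colors with probability at least $\eta B/(8B/\eta)=\gamma$. Thus each tree serves the target with probability at least $\gamma^h$.

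There are at most $n2^B$ targets. The probability that some target is served by no tree is at most
$$n2^B(1-\gamma^h)^{2B\gamma^{-h}}\le ne^{-B}\le n^{-2}.$$
So with probability at least $1-2/n^2\ge1-1/n$, the coloring is as above and every target is served.

Now take any query $y$ and any column $i$ that it covers. Since $|Q|\le Bs$, at most $\eta B$ colors are crowded. Remove from $S_i\cap Q$ first the repeats for $i$, and then the cells of crowded color. Each removal loses at most $\eta B$ cells. By (3), the remaining set $G$ forms a target with $i$. In a tree serving this target, the search follows the whole path of $i$. □

The union bound is over subsets of single columns, which are far fewer than the possible queries. Its conclusion covers all queries, including those that depend on earlier answers.

**Lemma 3.3.** *A search returns $O(Bk(n/k)^\rho)$ columns and takes time $O(m+Bk(n/k)^\rho)$. The index is built in expected time $O(m+B^2n^{1+\log c/\log K}\log n)$.*

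*Proof.* Forming and grouping $Q$ takes time $O(m+Bk)$. In one tree, the search makes at most $(s/\eta)^\ell$ lookups for nodes of depth $\ell$. By Lemma 3.1, a child of a node holding $U$ holds at most $\max(\eta^{-2},|U|/\Lambda)$ columns. A node of depth $h$ therefore holds at most $\max(\eta^{-2},n\Lambda^{-h})$.

Let $\kappa=s/(\eta\gamma)=\eta^2ck$, so that $1<\kappa\le\Lambda$. Over all trees, the number of lookups and returned columns is
$$O\big(B\kappa^h+Bn(\kappa/\Lambda)^h\big).$$
Adding $\log\eta^{-2}$ to the numerator and denominator of $\log\kappa/\log\Lambda\le1$ can only increase this fraction, so it is at most $\rho$. Put $h_0=\log(n/k)/\log\Lambda$. Then $\kappa^{h_0}\le(n/k)^\rho$ and $h_0\le h<h_0+1$. Hence
$$\kappa^h\le\kappa(n/k)^\rho,\qquad n(\kappa/\Lambda)^h\le n(\kappa/\Lambda)^{h_0}=k\kappa^{h_0}\le k(n/k)^\rho .$$
Since $\kappa=O(k)$, this bounds the search.

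The nodes on one level of a tree hold disjoint sets of columns, so a tree is built in expected time $O(Bnh)$. Also $1/\gamma\le\eta^2c\le\Lambda$, and the same comparison of fractions gives $\gamma^{-h}\le\gamma^{-1}n^{\log c/\log K}$. Multiplying by the number of trees completes the proof. □

## 4. ANALYSIS OF INDEXED SSMP

Assume from now on that SEARCH returns all covered columns. We first bound the progress of one sweep. The residual changes during the sweep, but a large change is possible only if its norm has already dropped substantially.

**Lemma 4.1.** *Suppose that a sweep starts with residual $r=Ag+\mu'$, where $g\in\nu\mathbb Z^n$ is $K$-sparse. Then the sweep lowers the residual norm by an amount*
$$\Delta\ge\frac\eta3\big(11\eta\|r\|-4\|\mu'\|\big).$$

*Proof.* We divide the residual among the columns that produce it. Let $a_{ij}=(\operatorname{sgn}(r_j)A_{ji}g_i)_+$, with $\operatorname{sgn}(0)=0$. Then $\sum_ia_{ij}\ge|r_j|-|\mu'_j|$. Choose shares $0\le w_{ij}\le a_{ij}$ such that
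$$\sum_iw_{ij}=\min\Big(|r_j|,\sum_ia_{ij}\Big).$$
Writing $w_i=\sum_jw_{ij}$, we have
$$\sum_iw_i\ge\|r\|-\|\mu'\|.\tag{4}$$

Let $I=\{i:2w_i>|g_i|\}$. For $i\in I$ we have $g_i\ne0$, so $|g_i|\ge\nu$ and
$$w_{ij}\le\min(|g_iA_{ji}|,|r_j|)\le|g_i|\min(|A_{ji}|,|r_j|/\nu).$$
Summing over $j$ shows that $|r|/\nu$ covers $i$. The sweep therefore visits every $i\in I$.

Let $v$ be the sum of $|z||A_i|$ over all updates $(i,z)$ in the sweep. Each update lowers the residual norm by at least $\eta|z|$, so $\|v\|\le\Delta/\eta$. Every residual $r'$ seen during the sweep satisfies $|r'-r|\le v$. We claim that
$$|r'_j|-|r'_j-g_iA_{ji}|\ge2w_{ij}\Big(1-\frac{v_j}{|r_j|}\Big)-|g_iA_{ji}|,\tag{5}$$
where the first term on the right is read as zero if $r_j=0$.

If $w_{ij}=0$ or $v_j\ge|r_j|$, then (5) follows from the triangle inequality. Otherwise, $r'_j$ and $g_iA_{ji}$ both have the sign of $r_j$. Since $w_{ij}\le\min(|r_j|,|g_iA_{ji}|)$, both have magnitude at least $w_{ij}(1-v_j/|r_j|)$. For numbers of equal sign, $|\alpha|-|\alpha-\beta|=2\min(|\alpha|,|\beta|)-|\beta|$. This proves (5).

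When $i\in I$ is first visited, $z=g_i$ is an allowed step. The chosen step thus gains at least what $g_i$ would gain, less $\eta|g_i|$. All other steps have nonnegative gain. Sum (5) over $j$ and over $i\in I$, using $\sum_iw_{ij}\le|r_j|$, to obtain
$$\Delta\ge\sum_{i\in I}(2w_i-|g_i|)-2\|v\|-\eta\|g\|.$$
The terms $2w_i-|g_i|$ with $i\notin I$ are nonpositive, so we may extend the sum to all $i$. By (4) and the RIP-1,
$$\begin{aligned}(1+2/\eta)\Delta&\ge2\|r\|-2\|\mu'\|-(1+\eta)\|g\|\\&\ge2\|r\|-2\|\mu'\|-(1+\eta)D(\|r\|+\|\mu'\|).\end{aligned}$$
Finally, (2) gives $2-(1+\eta)D\ge11\eta$, and $1+2/\eta\le3/\eta$. □

**Corollary 4.2.** *If an outer iteration starts with $R>0$ and $\|\mu\|\le\eta R/10$, then it ends with $\|b-AH_k(u)\|\le R/2$.*

*Proof.* Round each entry of the $2k$-sparse vector $x-\widehat x$ to a nearest multiple of $\nu$, and call the result $g^0$. Throughout the iteration, $b-Au=Ag+\mu'$, where
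$$g=g^0-(u-\widehat x)\in\nu\mathbb Z^n,\qquad\mu'=\mu+A(x-\widehat x-g^0).$$
Here $\|\mu'\|\le\|\mu\|+k\nu\le\eta R/5$.

A nonzero update lowers the residual norm by at least $\eta\nu$. There are thus at most $R/(\eta\nu)=10k/\eta^2$ of them. Both $g$ and $x-u$ have at most $2k+10k/\eta^2\le K$ nonzero entries.

By Lemma 4.1, a sweep that starts with residual norm above $R/10$ lowers it by at least
$$\frac\eta3\Big(\frac{11\eta R}{10}-\frac{4\eta R}5\Big)=\frac{\eta^2R}{10}.$$
After $10/\eta^2$ sweeps we must have $\|b-Au\|\le R/10$. The RIP-1 then gives $\|u-x\|\le2(R/10+\|\mu\|)$.

Since $x$ is $k$-sparse, $\|H_k(u)-u\|\le\|x-u\|$. Therefore
$$\|b-AH_k(u)\|\le2\|u-x\|+\|\mu\|\le\frac{2R}5+5\|\mu\|\le\frac R2,$$
where the last step uses $\|\mu\|\le R/120$. □

*Proof of Theorem 1.2.* Condition on the event of Lemma 3.2, and let $R$ be the residual norm of the output. If all $T$ iterations succeed, then $R\le2^{-T}(\|x\|+\|\mu\|)$. If the algorithm returns early, then $R\le10\|\mu\|/\eta$ by Corollary 4.2. In both cases,
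$$\|\widehat x-x\|\le2(R+\|\mu\|)\le2^{1-T}\|x\|+\frac{21}\eta\|\mu\|.$$

For the time bound, we maintain the residual explicitly. The objective defining $z$ is convex, and a real minimizer is a weighted median of at most $d+1$ numbers. We find it by linear-time selection and test the two neighboring multiples of $\nu$. Each listed column thus costs $O(d)$.

An outer iteration has $O(1)$ sweeps and $O(k)$ nonzero updates. Collecting the updates, applying $H_k$ and recomputing the residual costs $O(m+k(d+\log n))$. Lemma 3.3 now gives the stated times. Without an index, we list all columns and store $u$ as an array, and an iteration costs $O(m+nd)$. □

## 5. LOWER BOUND FOR FILTER SCHEMES

Consider a random matrix whose rows form $d$ blocks of size $w$. Each column has one entry $1/d$ in each block, at independent uniform positions. We identify a column with a string in $[w]^d$. For any fixed $D>1$ and suitable $w=O(K)$, $d=O(\log n)$, this matrix is an expander with high probability, and so has the $(K,D)$ RIP-1 [2]. Let $x$ be the indicator of $k$ columns chosen independently of $A$, and let $b=Ax$.

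A *filter scheme* is a finite family of pairs $(F_\ell,G_\ell)$, with $F_\ell\subseteq[w]^d$ and $G_\ell\subseteq\mathbb R^m$, chosen independently of $A$. List $\ell$ stores the columns that lie in $F_\ell$. On input $b$, the scheme opens every list with $b\in G_\ell$, paying one plus the length of the list.

This model includes data-independent locality-sensitive hashing. It also includes our trees if the peeling of Lemma 3.1 is omitted. Peeling depends on the other columns, and lies outside the model.

**Theorem 5.1.** *For every $\sigma\in(0,1)$ and integer $q\ge2$, there is a constant $C$ such that the following holds whenever $Cw^\sigma\le k\le n/2$. Suppose that a filter scheme stores each column in at most $M$ lists in expectation, and that the opened lists contain at least $k/2$ columns of the support of $x$ in expectation. Then its expected cost is at least*
$$\tfrac18\,n^\sigma M^{-1/(q-1)}.$$

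Take $K=k^{a+o(1)}$ with $k\to\infty$, and $M=n^{O(1)}$. Letting $\sigma$ approach $1/a$ from below and letting $q$ grow gives the bound $n^{1/a-o(1)}$ stated in the introduction.

Define $p\in(1,q)$ by $1/p=\sigma+(1-\sigma)/q$. In the rest of this section, constants depend only on $\sigma$ and $q$. We need an inequality for one block.

**Lemma 5.2.** *Let $X_1,\dots,X_k$ be independent and uniform in $[w]$, where $k\ge Cw^\sigma$ and $C$ is large enough. Every $f:[w]\to[0,\infty)$ satisfies*
$$\Big(\mathbb E\Big(\frac1k\sum_{i=1}^kf(X_i)\Big)^q\Big)^{1/q}\le(\mathbb Ef^p)^{1/p}.$$

*Proof.* Normalize $\mathbb Ef^p=1$. Then $f\le w^{1/p}$, and $\epsilon=1-\mathbb Ef$ lies in $[0,1]$. For an integer $2\le t\le q$, consider the following functions on $[0,\infty)$:
$$\varphi(y)=y^t-1-\tfrac tp(y^p-1),\qquad\psi(y)=y^p-1-p(y-1).$$
Both vanish at 1, as do their first derivatives. Moreover, $\psi''(1)>0$ and $\psi$ is positive away from 1. So $\varphi/\psi$ is bounded on bounded intervals, and is $O(1+y^{t-p})$ for large $y$.

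Since $t/p-1\le(t-1)\sigma$, we have $\varphi\le O(w^{(t-1)\sigma})\psi$ on $[0,w^{1/p}]$. Taking expectations at $y=f$, and using $\mathbb E\psi(f)=p\epsilon$, gives
$$\mathbb Ef^t\le1+O(\epsilon w^{(t-1)\sigma}).\tag{6}$$

The $q$th moment in the lemma equals $\mathbb E[f(X_{i_1})\cdots f(X_{i_q})]$ for independent uniform indices $i_1,\dots,i_q\in[k]$. With probability at least $1/2$ these are distinct, and the conditional expectation is $(1-\epsilon)^q\le1-\epsilon$. For $j\ge1$, they take exactly $q-j$ values with probability $O(k^{-j})$. The conditional expectation is then at most $1+O(\epsilon w^{j\sigma})$, by (6). The moment is therefore at most
$$1-\frac\epsilon2+O\Big(\epsilon\sum_{j=1}^{q-1}(w^\sigma/k)^j\Big),$$
which is at most 1 for large $C$. □

*Proof of Theorem 5.1.* Let $P$ be the averaging operator in Lemma 5.2. It is a contraction from $L^p([w])$ to $L^q([w]^k)$. Since $p\le q$, Minkowski's integral inequality, applied one block at a time, shows that $P^{\otimes d}$ is also a contraction from $L^p$ to $L^q$.

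Let $\alpha_\ell$ be the probability that a random column lies in $F_\ell$, and let $\beta_\ell=\Pr[b\in G_\ell]$. Permuting the symbols of the $k$ support columns separately within each block changes neither their joint distribution nor $b$. For a support column $Y$, Hölder's inequality therefore gives
$$\Pr[Y\in F_\ell,\ b\in G_\ell]=\mathbb E\big[(P^{\otimes d}\mathbf 1_{F_\ell})\,\mathbf 1_{G_\ell}(b)\big]\le\alpha_\ell^{1/p}\beta_\ell^{1-1/q}.$$
Sum over $\ell$ and apply Hölder's inequality again. Since $\sum_\ell\alpha_\ell\le M$,
$$\frac12\le\sum_\ell\alpha_\ell^{1/q}(\alpha_\ell^\sigma\beta_\ell)^{1-1/q}\le M^{1/q}\Big(\sum_\ell\alpha_\ell^\sigma\beta_\ell\Big)^{1-1/q}.$$
Thus $\sum_\ell\alpha_\ell^\sigma\beta_\ell\ge M^{-1/(q-1)}/4$.

At least $n/2$ columns lie outside the support, and they are independent of $b$. Using $1+y\ge y^\sigma$, the expected cost is at least
$$\sum_\ell\beta_\ell(1+n\alpha_\ell/2)\ge(n/2)^\sigma\sum_\ell\alpha_\ell^\sigma\beta_\ell\ge\tfrac18n^\sigma M^{-1/(q-1)}.$$
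For a randomized scheme, replace each sum over $\ell$ by its expectation over the choice of the family. □

## 6. CONCLUSION

Every RIP-1 matrix of distortion below 2 and order $K\ge ck$ can be indexed so that uniform robust recovery has exponent $\log(ck)/\log K$. In the regime of Section 5, this worst-case exponent is the best that data-independent filters can achieve even on a random matrix. We do not know whether the lower bound extends to general data structures, and we have not tried to optimize $c$.

Sublinear recovery above distortion 2 would need a different kind of update. For $\theta<1/2$, the matrix with columns $(\theta,0,1-\theta)$ and $(0,\theta,\theta-1)$ has distortion $1/\theta$. When $x=(1,1)$ and $\mu=0$, every nonzero change to one coordinate of the zero estimate increases the residual norm, so neither SSMP nor Algorithm 2.1 moves.
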